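\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}

\newcommand{\eLB}{E_{\mathrm{LB}}}
\newcommand{\Vref}{V_{\mathrm{ref}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ub}{\bar u}

\title{The Square-Root Ceiling for KS-Type Layer Relaxations:\\
A Proof by Exchange and the Optimal Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A layer relaxation of Kuznetsov--Sahinidis type bounds the energy of an
object of size $N$ from below in terms of its layer populations, and
returns the largest number of layers $\rho(N)$ that it cannot rule out.
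Lecomte proved that, under two witness axioms, every valid relaxation with
singleton cost $\gamma>-\tfrac12$ and reference bound $\ub$ satisfies
\[
N-\rho(N)\le2\sqrt{vN}+O_v(1),\qquad
v=\frac{\ub+\max(\gamma,0)}{1+2\gamma}.
\]
We give a proof in a few lines. Exchanging one layer between a witness
profile and its mirror image lowers their total relaxed energy by an exact
quadratic amount, and placing the results end to end gives a profile that
cannot be ruled out. No estimate of the layer cost or of the kernel mass is
needed. The resulting bound is $2\lceil\sqrt{vN}\rceil$ for
$N\ge36v+20$. The same profile also yields the optimal leading coefficient
in the abstract class, in which $v$ is replaced by
$\max(\ub-1-\gamma,0)/(1+2\gamma)$.
\end{abstract}

\noindent\textbf{MSC 2020:} 90C26 (primary); 82B05 (secondary).\\
\textbf{Keywords:} layer relaxation; Lennard--Jones clusters; diameter
bounds; exchange argument.

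\section{Introduction}\label{sec:intro}

One way to prove that an optimal configuration is not too long is to slice
it into layers and bound its energy from below using only the number of
particles in each. If the bound exceeds a known attainable energy for every
way of filling $D$ layers with $N$ particles, no optimum fills $D$ layers.
The largest surviving value of $D$ is written $\rho(N)$. The deficit
$N-\rho(N)$ measures the gain over the trivial bound $D\le N$.

Kuznetsov and Sahinidis \cite{ks} used this method to bound the diameter of
optimal Lennard--Jones clusters. Lecomte \cite{refinement} refined their
bound and showed that its deficit has order $\sqrt N$, and Li \cite{li}
tightened it further at finite sizes. In \cite{limits}, Lecomte proved that
the order $\sqrt N$ cannot be exceeded anywhere in a large axiomatic class
of relaxations. That theorem is the subject of this note, and his is the
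only earlier proof we know. It splits into cases according to whether the
span $N$ is excluded, deduces from exclusion a bound on partial sums of the
interaction kernel, and converts this into a linear bound on the layer
cost. A quadratic gain from two adjacent heavily populated layers, or
piles, is then shown to outweigh their linear cost.

We keep two ideas from \cite{limits}: the adjacent piles, and the test on a
pair of particles that bounds their coupling from below. The case split,
the kernel bound and the layer-cost bound are all replaced by one identity.
The axioms supply a cheap chain with a single pile. Take this chain and its
mirror image, and exchange one layer between them:
\[
\begin{matrix}
(1,\dots,1,\,n,\,1,\,1,\dots,1)\\
(1,\dots,1,\,1,\,n,\,1,\dots,1)
\end{matrix}
\qquad\longrightarrow\qquad
\begin{matrix}
(1,\dots,1,\,n,\,n,\,1,\dots,1)\\
(1,\dots,1,\,1,\,1,\,1,\dots,1)
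\end{matrix}
\]
In the total relaxed energy, only the coupling between the two middle
layers changes. The identity is just the familiar mixed second difference
of a bilinear form. What makes it sufficient is that we keep the emptied
chain as part of the test profile, so its energy never has to be estimated.

Section~\ref{sec:main} contains the whole proof, with the hypotheses of
\cite{limits} unchanged and a smaller error term. The later sections are
not needed for it. In Section~\ref{sec:sharp} we evaluate the same test
profile more closely and find the optimal leading coefficient, a point left
open in \cite[Remark~2]{limits}.

\section{The class}\label{sec:class}

The definitions are those of \cite{limits}. A \emph{profile} is a tuple
$P=(n_1,\dots,n_D)$ of positive integers. Its \emph{size} is $\sum_in_i$
and its \emph{span} is $D$. We write $1^k$ for a string of $k$ ones, empty
if $k=0$.

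\begin{definition}[Layer system]
An \emph{abstract layer system} is a class of configurations $X$, each
equipped with a real energy $E(X)$ and a profile $n(X)$. The size of $X$ is
that of its profile.
\end{definition}

\begin{definition}[Relaxation and exclusion]
A \emph{separable bilinear layer relaxation} consists of a real function
$g$ and a nonnegative function $\kappa$ on the positive integers. It gives
each profile the relaxed energy
\begin{equation}\label{eq:elb}
\eLB(n_1,\dots,n_D)=\sum_{i=1}^Dg(n_i)
-\sum_{1\le i<j\le D}\kappa(j-i)\,n_in_j .
\end{equation}
We call it \emph{valid} when $\eLB(n(X))\le E(X)$ for all configurations
$X$, and call $g(1)$ its \emph{singleton cost}. Fix a reference
$\Vref(N)=-u_NN$, where $u_N\ge0$. A span $D\le N$ is \emph{excluded} at
size $N$ if all profiles of size $N$ and span $D$ have $\eLB>\Vref(N)$. The
largest span not excluded is $\rho(N)$; if there is none, $\rho(N)=0$.
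\end{definition}

The reference is \emph{sound} at size $N$ if it is at least the infimum of
$E$ over configurations of that size. The theorem does not assume this.

\begin{definition}[Witness axioms]
The system is required to contain
\begin{itemize}
\item[(W1)] a configuration $X$ with $n(X)=(1,1)$ and $E(X)\le-1$;
\item[(W2)] for each $n\ge2$, a configuration $X$ with profile
$(1^{n-1},n,1^n)$ and $E(X)\le-(3n-2)$.
\end{itemize}
\end{definition}

Axiom (W1) is the case $n=1$ of (W2). For a valid relaxation, the two
axioms therefore give
\begin{equation}\label{eq:witness}
\eLB(1^k,k+1,1,1^k)\le-(3k+1)\qquad\text{for every integer }k\ge0 .
\end{equation}

\section{The ceiling}\label{sec:main}

Fix a system satisfying (W1) and (W2), a valid relaxation $(g,\kappa)$ of
it, and a reference with $\ub:=\sup_Nu_N<\infty$. Put $\gamma:=g(1)$ and,
for $\gamma>-\tfrac12$,
\[
\kappa_0:=1+2\gamma,\qquad v:=\frac{\ub+\max(\gamma,0)}{\kappa_0}.
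\]

\begin{theorem}[Square-root ceiling; Lecomte \cite{limits}]\label{thm:main}
If $\gamma>-\tfrac12$, then
\[
N-\rho(N)\le2\sqrt{vN}+O_v(1).
\]
In particular, the deficit cannot have order $N^{1-\delta}$ with
$0<\delta<\tfrac12$.
\end{theorem}

\begin{corollary}[Zero singleton cost]\label{cor:zero}
If $\gamma=0$, the deficit is at most $2\sqrt{\ub N}+O_{\ub}(1)$.
\end{corollary}

\begin{proposition}[Explicit form]\label{prop:explicit}
If $\gamma>-\tfrac12$ and $N\ge36v+20$, then
\[
N-\rho(N)\le2\bigl\lceil\sqrt{vN}\,\bigr\rceil .
\]
\end{proposition}

For smaller $N$ the deficit is at most $N<36v+20$, so the proposition
implies the theorem and the corollary.

\begin{remark}[The error term]
Proposition~\ref{prop:explicit} also implies the explicit bound
$2\sqrt{vN}+35(v+1)$ for $N\ge300(v+1)$ of \cite[Proposition~1]{limits},
and replaces its additive term by $2$.
\end{remark}

The proof uses one identity, which holds for arbitrary $g$ and $\kappa$.

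\begin{lemma}[Exchange]\label{lem:exchange}
Fix $k\ge0$ and let $F(a,b):=\eLB(1^k,a,b,1^k)$. For every $n\ge1$,
\[
F(n,n)+F(1,1)=2F(n,1)-\kappa(1)(n-1)^2 .
\]
\end{lemma}

\begin{proof}
Each middle layer has outer singletons at distances $1,\dots,k$ on one side
and $2,\dots,k+1$ on the other. Hence
\[
F(a,b)=c+h(a)+h(b)-\kappa(1)\,ab,
\]
where $h(a)=g(a)-a\sum_{d=1}^k\bigl(\kappa(d)+\kappa(d+1)\bigr)$ and $c$
collects the terms involving only outer layers. In
$F(n,n)+F(1,1)-2F(n,1)$ both $c$ and $h$ cancel, leaving
$-\kappa(1)(n^2+1-2n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
The case $k=0$ of \eqref{eq:witness} reads $2\gamma-\kappa(1)\le-1$, so
$\kappa(1)\ge\kappa_0$. Now let
\[
k:=\bigl\lceil\sqrt{vN}\,\bigr\rceil,\qquad n:=k+1,\qquad r:=N-6k-4 .
\]
Then $r\ge0$, because $6k+4\le6\sqrt{vN}+10\le N/2+18v+10\le N$ by the
arithmetic--geometric mean inequality. The profile
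\begin{equation}\label{eq:profile}
P:=\bigl(\,\underbrace{1^k,n,n,1^k}_{\text{size }4k+2},\
\underbrace{1^k,1,1,1^k}_{\text{size }2k+2},\ 1^r\,\bigr)
\end{equation}
has size $N$ and span $N-2k$. Cut it into the two marked blocks and $r$
single layers. Since $\kappa\ge0$, dropping the couplings between different
pieces can only increase \eqref{eq:elb}. Lemma~\ref{lem:exchange} and the
bound $F(n,1)\le0$ from \eqref{eq:witness} now give
\begin{align*}
\eLB(P)&\le F(n,n)+F(1,1)+r\gamma
=2F(n,1)-\kappa(1)k^2+r\gamma\\
&\le-\kappa_0vN+N\max(\gamma,0)=-\ub N\le\Vref(N).
\end{align*}
So the span $N-2k$ is not excluded, and $N-\rho(N)\le2k$.
\end{proof}

\section{Instances}\label{sec:instances}

We recall from \cite[Section~4]{limits} why the axioms hold for atomic
clusters. A configuration is a finite subset of $\R^3$ with a diameter
parallel to the $x$-axis, occupying consecutive slabs $\{j-1\le x<j\}$. Its
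profile lists the slab populations, and its energy is the sum of a
potential $V$ over all pairs. Suppose that $V(1)=-1$ and that $V\le0$ on
$[\sqrt2,\infty)$, as for the normalized Lennard--Jones, Morse and Mie
potentials. The points
\[
(j,0,0)\quad(0\le j\le2k+1),\qquad(k,i,0)\quad(1\le i\le k)
\]
have profile $(1^k,k+1,1,1^k)$. The ends of the chain form a diameter,
since $(k+1)^2+k^2\le(2k+1)^2$. Exactly $3k+1$ pairs are at distance $1$,
and the rest are at distance at least $\sqrt2$. The energy is thus at most
$-(3k+1)$, which gives (W1) and (W2).

For the Lennard--Jones potential $V(s)=s^{-12}-2s^{-6}$, Yuhjtman
\cite{yuhjtman} proved that every $N$-point configuration in $\R^3$ has
energy at least $-14.316\,N$. A sound reference therefore has
$\ub\le14.316$. By Proposition~\ref{prop:explicit}, every valid relaxation
with $\gamma=0$ and a sound reference satisfies
\[
N-\rho(N)\le7.57\sqrt N+2\qquad(N\ge536).
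\]

\section{What the argument does not say}\label{sec:scope}

The profile \eqref{eq:profile} need not belong to any configuration. It
obstructs the exclusion test, which ranges over all profiles, and says
nothing about the shape of true minimizers. The argument also gives no
lower bound on the deficit of a given relaxation. Finally, the results of
\cite{limits} on the Lennard--Jones system with $\gamma\le-\tfrac12$ are
separate from Theorem~\ref{thm:main} and are not revisited here.

\section{The sharp constant}\label{sec:sharp}

The proof of Proposition~\ref{prop:explicit} used only the sign of the
witness energy $F(n,1)$ and discarded the couplings across the cuts.
Restoring the witness energy and the nearest-neighbour couplings gives the
best possible coefficient. For $\gamma>-\tfrac12$ and $\ub\ge0$, set
\[
v_*:=\frac{\max(\ub-1-\gamma,\,0)}{1+2\gamma}.
\]
The term $1+\gamma$ is the binding energy per layer that (W1) forces on a
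chain of singletons. A similar subtraction appears in the asymptotics of
the Kuznetsov--Sahinidis bound itself \cite[Theorem~2]{refinement}.

\begin{proposition}[Optimal coefficient]\label{prop:sharp}
Let $\gamma>-\tfrac12$ and $\ub\ge0$.
\begin{itemize}
\item[(a)] In the setting of Section~\ref{sec:main},
$N-\rho(N)\le2\sqrt{v_*N}+10$ for all $N\ge36v_*+68$.
\item[(b)] Some system satisfying (W1) and (W2) has a valid relaxation with
singleton cost $\gamma$ such that, for all $N\ge36v_*+68$, the reference
$\Vref(N)=-\ub N$ is sound and
\[
N-\rho(N)\ge2\sqrt{v_*N}-6|\gamma|/\kappa_0 .
\]
\end{itemize}
\end{proposition}

\begin{proof}
Both parts compare $\eLB$ with
\[
M(e):=-(1+\gamma)N+\kappa_0+3\gamma e-\kappa_0e^2/4 .
\]

\emph{(a)} Take $k:=\lceil\sqrt{v_*N}\rceil+4$, $n:=k+1$ and $r:=N-6k-4$
in \eqref{eq:profile}. Here $r\ge0$, since
$6k+4\le6\sqrt{v_*N}+34\le N/2+18v_*+34\le N$. The two layers adjacent to
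each of the $r+1$ cuts have a coupling term at most
$-\kappa(1)\le-\kappa_0$. Keeping these terms and using
Lemma~\ref{lem:exchange} and \eqref{eq:witness}, we get
\[
\eLB(P)\le-2(3k+1)-\kappa_0k^2+r\gamma-(r+1)\kappa_0=M(2k).
\]
We have $6\gamma\le3\kappa_0$, and $k^2-3k-1\ge(k-4)^2\ge v_*N$ because
$k\ge4$. Therefore
\[
M(2k)\le-(1+\gamma)N-\kappa_0(k^2-3k-1)
\le-(1+\gamma+\kappa_0v_*)N\le-\ub N .
\]
The span $N-2k$ is not excluded, and $2k\le2\sqrt{v_*N}+10$.

\emph{(b)} Define
\begin{equation}\label{eq:extremal}
g(n):=\gamma+(1+6\gamma)(n-1),\qquad
\kappa(1):=\kappa_0,\qquad\kappa(d):=0\quad(d\ge2).
\end{equation}
Let the configurations be all profiles, with $E:=\eLB$. The relaxation is
then valid, and the witness axioms hold because, for every $k\ge0$,
\[
\eLB(1^k,k+1,1,1^k)=(2k+2)\gamma+(1+6\gamma)k-\kappa_0(4k+1)=-(3k+1).
\]
By the proof of (a), some span is not excluded. Hence there is a profile
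$Q=(1+x_1,\dots,1+x_D)$ of size $N$ and span $D=\rho(N)$ with
$\eLB(Q)\le-\ub N$, and the reference is sound. Put
$e:=\sum_ix_i=N-\rho(N)$. The bipartite case of the Motzkin--Straus
inequality \cite{ms} is the elementary estimate
\[
\sum_{i<D}x_ix_{i+1}
\le\Bigl(\sum_{i\text{ odd}}x_i\Bigr)\Bigl(\sum_{i\text{ even}}x_i\Bigr)
\le\frac{e^2}4 .
\]
It gives
\[
-\ub N\ge\eLB(Q)\ge\gamma D+(1+6\gamma)e
-\kappa_0\Bigl(D-1+2e+\frac{e^2}4\Bigr)=M(e).
\]
If $v_*=0$, the claimed lower bound is trivial. Otherwise the last display
rearranges to
\[
v_*N\le\frac{e^2}4-\frac{3\gamma}{\kappa_0}\,e-1
\le\Bigl(\frac e2+\frac{3|\gamma|}{\kappa_0}\Bigr)^2,
\]
and taking square roots completes the proof.
\end{proof}

\begin{remark}[Approaching the threshold]
Since $v_*<v$ whenever $v>0$, the coefficient $2\sqrt v$ is then not
optimal. Its rate of divergence $(1+2\gamma)^{-1/2}$ as
$\gamma\downarrow-\tfrac12$ is nevertheless correct for every fixed
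$\ub>\tfrac12$. At $\gamma=-\tfrac12$, the family \eqref{eq:extremal}
becomes $g(n)=\tfrac32-2n$, $\kappa\equiv0$, which is the relaxation in
Lecomte's endpoint counterexample \cite[Proposition~4]{limits}. There
$\eLB=\tfrac32D-2N$, so the sound reference $\tfrac32-2N$ excludes all
spans $D\ge2$ and the deficit is $N-1$.
\end{remark}

The system in Proposition~\ref{prop:sharp}(b) is abstract. Validity for a
geometric system imposes more constraints, which may lower the coefficient.

\begin{question}[The geometric coefficient]
What is the supremum of $\limsup_{N\to\infty}(N-\rho(N))/\sqrt N$ over
valid relaxations of the Lennard--Jones system with $\gamma=0$ and a sound
reference?
\end{question}

\section*{Declarations}

\paragraph{Data availability.} No data or computer calculations are used.

\end{document}
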